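# Likelihood Ratio Tests for Linear Covariance Hypotheses: Where the Central Limit Theorem Ends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Qi (2015) prove central limit theorems (CLTs) for six classical likelihood ratio tests (LRTs) when the dimension $p$ tends to infinity and stays below the sample size $n$. We determine how far such limits extend among linear hypotheses on the covariance matrix of one normal population. If $p=o(n)$, every such hypothesis with diverging degrees of freedom has an asymptotically normal LRT statistic against the unrestricted alternative, about a centre that may depend on the true covariance matrix. If $p/n$ is bounded away from zero, we construct a hypothesis for which no normalization gives a normal limit. Against linear alternatives the critical order is $n^{4/5}$: the CLT holds for all nested pairs with diverging degrees of freedom when $p=o(n^{4/5})$, and fails for an explicit pair when $p/n^{4/5}\to\infty$.

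**Keywords:** Likelihood ratio test, central limit theorem, high-dimensional data, linear covariance model, skew-normal distribution.

**AMS Subject Classification:** Primary 62H15; secondary 62H10.

## 1 Introduction

The chi-square approximation to a likelihood ratio statistic becomes unreliable when the dimension of the data grows with the sample size. For six classical tests on normal populations, Jiang and Yang (2013) replace it by a normal approximation when $p/n\to y\in(0,1]$. Jiang and Qi (2015) supply the case $y=0$, and so obtain CLTs for essentially all diverging $p<n$. Their first closing comment asks what to expect of a general LRT whose degrees of freedom diverge.

Three of their hypotheses, namely sphericity, independence of components and complete independence, have the form

$$H_0:\Sigma\in L_0, \tag{1.1}$$

where $L_0$ is a linear space of symmetric matrices. This is the model of Anderson (1973). It also covers Toeplitz and banded matrices, variance components and arbitrary patterns of zero covariances. In general the statistic has no closed form, and the likelihood can have several local maxima.

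In this paper we show that the division between $y=0$ and $y>0$ in the proofs of Jiang and Qi is a real boundary. For $y=0$, the CLT holds for every hypothesis (1.1) with diverging degrees of freedom. For each $y>0$, it fails for a combination of sphericity, independence and one linear equation. If the alternative is also a linear space, the boundary moves to $p\asymp n^{4/5}$.

Earlier extensions concern particular tests. Qi et al. (2019) allow unbalanced components, and Dette and Dörnemann (2020) allow many groups. He et al. (2021) find the exact ranges of the chi-square approximations for seven classical tests. Zheng et al. (2019) test linear covariance structures by inserting an explicit estimator into entropy and quadratic losses, which avoids maximizing the likelihood. The general theory of Portnoy (1988) is for canonical exponential families, whose log-likelihood is concave. For (1.1), Zwiernik et al. (2017) find a region of concavity that contains the true matrix with high probability when $n$ is a moderate multiple of $p$. Our examples show that the global maximizer can lie outside that region even when $p/n\to0$.

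The main new tool, Proposition 4.1, controls the global maximizer without concavity. We combine it with Gaussian Poincaré inequalities, including the second order inequality of Chatterjee (2009). Han et al. (2023) used such inequalities for explicit covariance test statistics.

Section 2 states the results, Section 3 discusses them, and Section 4 contains the proofs.

## 2 Main Results

Let $\mathbf x_1,\dots,\mathbf x_{n+1}$ be i.i.d. $N_p(\mu,\Sigma_0)$, with $\mu$ unrestricted, $\Sigma_0>0$ and $p=p_n\le n$. For a linear space $L$ of symmetric matrices containing $\Sigma_0$, set

$$S=\frac1n\sum_{i=1}^{n+1}(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})',\qquad f_S(\Sigma)=\operatorname{tr}(\Sigma^{-1}S)+\log|\Sigma|,\qquad \ell_L(S)=\min_{\Sigma\in L,\ \Sigma>0}f_S(\Sigma).$$

The minimum is attained, since $f_S$ has compact sublevel sets when $S>0$. For $\Sigma_0\in L_0\subset L_1$, define

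$$T_n=n[\ell_{L_0}(S)-\ell_{L_1}(S)],\qquad d=\dim L_1-\dim L_0 .$$

The likelihood ratio $\Lambda_n$ for testing $L_0$ against $L_1$ satisfies $-2\log\Lambda_n=(1+1/n)T_n$. The spaces and $\Sigma_0$ may depend on $n$ arbitrarily.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The symbol $\Rightarrow$ denotes convergence in distribution, and $N_1,N_2$ are independent standard normal variables.

### 2.1 Testing a Linear Hypothesis against the Unrestricted Alternative

**THEOREM 1** *Let $L_1$ consist of all symmetric matrices. Assume $p/n\to0$ and $d\to\infty$. Then there are constants $b_n\sim d$, possibly depending on $L_0$ and $\Sigma_0$, such that*

$$\frac{T_n-b_n}{\sqrt{2d}}\Rightarrow N(0,1).$$

*If also $p^2d=o(n^2)$, one may take $b_n=d$.*

For sphericity, the last condition reads $p=o(\sqrt n)$. He et al. (2021) show that this is necessary for the uncorrected chi-square approximation of that test.

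### 2.2 Testing Sphericity and Independence under One Trace Constraint

Divide the first $2m+2s$ coordinates into subvectors $\xi_1,\xi_2,\xi_3,\xi_4$ of lengths $m,m,s,s$. Consider the linear hypothesis

$$H_0:\ \begin{cases}\Sigma_{11},\ \Sigma_{33},\ \Sigma_{44}\text{ are multiples of the identity},\\ (\xi_1,\xi_2),\ \xi_3,\ \xi_4\text{ are independent},\\ \operatorname{tr}\Sigma_{22}=\operatorname{tr}\Sigma_{11}+\operatorname{tr}\Sigma_{33}+\operatorname{tr}\Sigma_{44}.\end{cases} \tag{2.1}$$

All other entries are unrestricted. As the true covariance matrix we take

$$\Sigma_0=\operatorname{diag}\Big(\frac{w-2}{m}I_m,\ \frac wm I_m,\ \frac1sI_{2s},\ I_{p-2m-2s}\Big),\qquad w=\frac{6(1-x)}{x^2},\quad x=\frac mn. \tag{2.2}$$

**THEOREM 2** *Assume $\liminf p/n>0$, and test (2.1) against the unrestricted alternative. There are $m$ and $s$ of order $n$, and constants $b_n$, with the following property under (2.2). Every subsequence has a further subsequence along which*

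$$\frac{T_n-b_n}{n}\Rightarrow \tau N_1-\kappa|N_2|\qquad\text{for some }\tau\ge0,\ \kappa>0.$$

These limits are skew-normal (Azzalini, 1985), or half-normal if $\tau=0$. Their third cumulant is negative. By convergence of types, no centring and scaling gives $T_n$ a standard normal limit, although $d\asymp n^2$. Applying the construction along a subsequence gives the following statement.

**COROLLARY 1** *Let $p_n\to\infty$ with $p_n\le n$. The LRT against the unrestricted alternative is asymptotically normal for all sequences $\Sigma_0\in L_0$ with $d\to\infty$ if and only if $p_n/n\to0$.*

The example works as follows. Without the trace equation, the maximum likelihood estimate of $\operatorname{tr}\Sigma_{22}$ has relative bias about $x^2/(1-x)$. The equation passes this excess to $\xi_3$ and $\xi_4$. Inflating a variance has only a logarithmic cost, so the maximizer gives most of the excess to one subvector. The data decide which, and this choice produces $|N_2|$.

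### 2.3 Testing a Linear Hypothesis against a Linear Alternative

**THEOREM 3** *Assume $p=o(n^{4/5})$, and let $\Sigma_0\in L_0\subset L_1$.*

*(i) Any minimizer $\hat\Sigma_i$ of $f_S$ over $L_i$ satisfies $\|\Sigma_0^{-1/2}\hat\Sigma_i\Sigma_0^{-1/2}-I\|\to0$ in probability.*

*(ii) If $d\to\infty$, there are constants $b_n$ and $\sigma_n\ge\sqrt{2d}$, possibly depending on $L_0,L_1,\Sigma_0$, such that $(T_n-b_n)/\sigma_n\Rightarrow N(0,1)$.*

The exponent $4/5$ cannot be increased in either part.

**THEOREM 4** *Assume $p/n^{4/5}\to\infty$. Let $L_0$ be given by (2.1). Let $L_1$ require only that $\Sigma_{11}$ be a multiple of the identity and that $(\xi_1,\xi_2)$ be independent of $(\xi_3,\xi_4)$. There are $m,s\to\infty$ and constants $b_n$ such that, under (2.2),*

$$\frac{T_n-b_n}{\sqrt{ns}}\Rightarrow N_1-\frac{|N_2|}{\sqrt2}.$$

*Here $d=2s^2+s-1\to\infty$. Moreover, $\Sigma_0^{-1/2}\hat\Sigma_0\Sigma_0^{-1/2}$ has a diagonal entry equal to $4+2\sqrt2+o_P(1)$.*

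## 3 Conclusions and Discussions

The CLTs of Jiang and Qi for $p=o(n)$ reflect a property of all linear covariance hypotheses. In proportional dimension, normality depends on the hypothesis. We add three comments.

(1) Jiang and Qi give explicit centring constants. Our results identify the limiting shape, and they give usable critical values only in the last case of Theorem 1.

(2) The concavity region of Zwiernik et al. (2017) is $\{0<\Sigma<2S\}$. With probability tending to one, it contains the global optimizer for any linear model if $n/p^{5/4}\to\infty$. It misses the optimizer in Theorem 4, where $n/p^{5/4}\to0$.

(3) We leave open the critical case $p\asymp n^{4/5}$, as well as hypotheses involving means or several populations. The constants in the examples are not optimized, and we make no claim about the size of the effect in moderate samples.

## 4 Proofs

The constants $C,c>0$ do not depend on $n$, $p$ or the subspaces, and $n$ is large. We use Gaussian concentration for Lipschitz functions, the Gaussian Poincaré inequality, and the equivalence of moments of Gaussian polynomials of fixed degree.

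### 4.1 A Preparation

Replacing $L_i$ by $\Sigma_0^{-1/2}L_i\Sigma_0^{-1/2}$, we assume $\Sigma_0=I$. Then we may write $S=XX'/n$, where $X$ is a $p\times n$ standard Gaussian matrix.

Adding or deleting coordinates whose rows and columns are unrestricted changes neither $T_n$, nor $d$, nor the fitted covariance of the other coordinates. Indeed, the likelihood factors into a marginal part and a conditional part with free parameters. We therefore work under

$$\sqrt n\le p\le y_0n,\qquad y=p/n,\qquad \Delta=S-I,$$

where $y_0$ is a small constant. The covariance operator of $\Delta$ on symmetric matrices is $2/n$ times the identity.

With $K=\Sigma^{-1}$,

$$\nabla f_S(\Sigma)=K(\Sigma-S)K,\qquad \nabla^2f_S(\Sigma)[H]=KHKSK+KSKHK-KHK. \tag{4.1}$$

If $\|S-I\|,\|\Sigma-I\|\le\varepsilon\le1/2$, the Hessian is within $C\varepsilon$ of the identity. Fix $c_0\le1/2$ so that it is at least $1/2$ when $\varepsilon\le c_0$.

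Call a Borel set $\mathcal S\subset\{\|S\|\le2\}$ *typical* if $\mathbb P(S\notin\mathcal S)\le Ce^{-p}$. The set $\{\|S\|\le2\}$ is typical, by concentration of $\|X\|$. On its preimage, $X\mapsto S$ is $3/\sqrt n$-Lipschitz. Lipschitz constants always refer to Frobenius norms.

For $1/n\le a\le1$, call a symmetric matrix $M=M(S)$ *$a$-regular* if $\mathbb EM=0$, $\mathbb E\|M\|_F^2\le n^C$, and $M$ is $Ca$-Lipschitz on a typical set. Given $L\ni I$, let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$.

**PROPOSITION 4.1** *Let $M$ be $1$-regular with values in $L^\perp$. The following holds on a typical set. Suppose that $\Sigma_1\in L$, $\|\Sigma_1-I\|\le1/2$, and that $\Xi=\nabla f_S(\Sigma_1)-M$ satisfies $\|\Xi\|\le c$. Then every global minimizer $\hat\Sigma$ of $f_S$ over $L$ satisfies*

$$0\le f_S(\Sigma_1)-f_S(\hat\Sigma)\le C\|\Xi\|_F^2,\qquad \|\hat\Sigma^{-1}-\Sigma_1^{-1}\|_F\le C\|\Xi\|_F .$$

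The proof needs three lemmas.

**LEMMA 4.1** *If $M$ is $a$-regular, there is a typical set $\mathcal S$ such that, for fixed $H$ with $\|H\|_F\le1$ and $u\ge1$,*

$$\mathbb P\big(|\langle M,H\rangle|>Cau/\sqrt n,\ S\in\mathcal S\big)\le2e^{-u^2}.$$

*Moreover, $\|M\|\le Ca\sqrt y$ on a typical set.*

**Proof.** Extend $X\mapsto\langle M,H\rangle$ from $\{S\in\mathcal S\}$ to a $Ca/\sqrt n$-Lipschitz function. The extension has bounded variance. The original function has mean zero and variance at most $n^C$, and the two differ with probability at most $Ce^{-\sqrt n}$. By Cauchy–Schwarz, the extension has mean $O(n^{-5})$. Gaussian concentration gives the first claim. For the second, take $H=zz'$ with $z$ in a $1/4$-net of the unit sphere of size at most $9^p$. ∎

In particular, $\Delta$, $P\Delta$ and $Q\Delta$ have operator norm at most $C\sqrt y$ on a typical set.

For $R\ge0$ with positive eigenvalues $\mu_i$, put $J(R)=\sum_i\max(1,\lceil\log\mu_i\rceil)$. The next proof is a multiscale form of the usual covering argument for low-rank matrices; see Candès and Plan (2011).

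**LEMMA 4.2** *Let $M$ be $1$-regular with values in $L^\perp$. On a typical set, all symmetric $B$ and $R\ge0$ with $B+R\in L$ satisfy*

$$|\langle M,B\rangle|\le C\sqrt y\,\big(\|B\|_F^2+J(R)\big).$$

**Proof.** The case $R=0$ is trivial. Otherwise, group the eigenvalues by the value $j$ of $\max(1,\lceil\log\mu_i\rceil)$. Then $R=\sum_jF_jF_j'$, where $F_j$ is $p\times k_j$, $\|F_j\|\le e^{j/2}$, and $\sum_jjk_j=J:=J(R)$.

The operator norm ball of radius $e^{j/2}$ has a net of mesh $e^{-3j/2}/2$ and size at most $(1+4e^{2j})^{pk_j}\le e^{4jpk_j}$. Replacing each $F_j$ by a nearest net point gives a matrix $R^\circ$ with

$$\|R-R^\circ\|\le\sum_je^{-j}\le1,\qquad \operatorname{rank}(R-R^\circ)\le2J .$$

For a given $J$, there are at most $2^Je^{4Jp}\le e^{5Jp}$ possible matrices $R^\circ$. Apply Lemma 4.1 with $u^2=6Jp$, and sum over $R^\circ$ and $J$. On a typical set, all of them satisfy

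$$|\langle M,R^\circ\rangle|=|\langle M,QR^\circ\rangle|\le C\sqrt{Jy}\,\|QR^\circ\|_F .$$

Since $QR=-QB$, we have $\|QR^\circ\|_F\le\|B\|_F+\sqrt{2J}$. Also $|\langle M,R-R^\circ\rangle|\le2J\|M\|\le C\sqrt y\,J$. The identity $\langle M,B\rangle=-\langle M,R\rangle$ finishes the proof. ∎

Let $\varphi(\lambda)=\lambda^{-1}+\log\lambda-1$.

**LEMMA 4.3** *Let $\|\Sigma_1-I\|\le1/2$ and $\Sigma>0$. Set $W=\Sigma_1^{-1/2}\Sigma\Sigma_1^{-1/2}$, $U=I-W^{-1}$ and $D=\operatorname{tr}\varphi(W)$. Then $\Sigma-\Sigma_1=B+R$, where $R\ge0$ and*

$$\|B\|_F^2+J(R)+\|\Sigma_1^{-1/2}B\Sigma_1^{-1/2}-U\|_1\le CD .$$

**Proof.** Split $W-I$ according to whether an eigenvalue $\lambda$ of $W$ satisfies $\lambda\le2$ or $\lambda>2$. Multiply the two parts on both sides by $\Sigma_1^{1/2}$ to obtain $B$ and $R$.

For $\lambda\le2$, both $(\lambda-1)^2$ and $(\lambda-1)-(1-\lambda^{-1})=(\lambda-1)^2/\lambda$ are at most $C\varphi(\lambda)$. For $\lambda>2$, both $1-\lambda^{-1}$ and $1+\log(2\lambda)$ are at most $C\varphi(\lambda)$. Finally, the ordered positive eigenvalues of $R$ are at most twice the corresponding eigenvalues of $W$. ∎

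**Proof of Proposition 4.1.** Apply Lemma 4.3 to $\Sigma=\hat\Sigma$, and put

$$M_1=\Sigma_1^{1/2}(M+\Xi)\Sigma_1^{1/2}=I-\Sigma_1^{-1/2}S\Sigma_1^{-1/2}.$$

Then $\|M_1\|\le C\sqrt y+2c$, and

$$0\ge f_S(\hat\Sigma)-f_S(\Sigma_1)=D+\langle M_1,U\rangle. \tag{4.2}$$

Since $B+R\in L$, Lemmas 4.2 and 4.3 give, for small $y_0$ and $c$,

$$|\langle M_1,U\rangle|\le C\|M_1\|D+|\langle M,B\rangle|+|\langle\Xi,B\rangle|\le \tfrac12D+C\|\Xi\|_F\sqrt D .$$

With (4.2), this bounds both $D$ and $|\langle M_1,U\rangle|$ by $C\|\Xi\|_F^2$. The first assertion follows.

The derivative of $f_S$ at $\hat\Sigma$ in the direction $\hat\Sigma-\Sigma_1$ vanishes, that is,

$$\|U\|_F^2+\langle M_1,U-U^2\rangle=0 .$$

Hence $(1-\|M_1\|)\|U\|_F^2\le|\langle M_1,U\rangle|\le C\|\Xi\|_F^2$. Since $\hat\Sigma^{-1}-\Sigma_1^{-1}=-\Sigma_1^{-1/2}U\Sigma_1^{-1/2}$, the second assertion follows. ∎

We also need two lemmas on fluctuations. The derivative $DF$ of a Lipschitz function on a set $\mathcal S$ is determined almost everywhere on $\mathcal S$ by its values there. We write $\|DF\|_{HS}$ for its Hilbert–Schmidt norm.

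**LEMMA 4.4** *Let $F$ be scalar or matrix valued, and $n^C$-Lipschitz on a typical set $\mathcal S$. There is a nonrandom $b$ such that*

$$\mathbb E\big[\|F(S)-b\|_F^2;\mathcal S\big]\le\frac9n\,\mathbb E\big[\|DF(S)\|_{HS}^2;\mathcal S\big]+n^{-5}.$$

**Proof.** Extend $X\mapsto F(S)$ by Kirszbraun's theorem, let $b$ be the mean of the extension, and apply the Poincaré inequality. On $\{S\in\mathcal S\}$, use the chain rule. The complement contributes at most $n^Ce^{-\sqrt n}$. ∎

Theorem 2.2 of Chatterjee (2009) says the following. If $F(X)$ is a $C^2$ function of a standard Gaussian vector, with finite fourth moment, then its total variation distance from the normal law with the same mean and variance is at most

$$2\sqrt5\,\frac{(\mathbb E\|\nabla F\|_F^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}}{\operatorname{Var}F}. \tag{4.3}$$

For $F(X)=\psi(S)$, differentiation gives

$$\nabla F=\frac2n(\nabla\psi)X,\qquad \|\nabla^2F\|\le\frac2n\|\nabla\psi\|+\frac4n\|S\|\,\|\nabla^2\psi\|. \tag{4.4}$$

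**LEMMA 4.5** *Let $\Pi$ be an orthogonal projection of rank $d$ on symmetric matrices, and let $\Gamma_0$ be a nonrandom symmetric matrix. Put*

$$q=\frac n2\|\Pi\Delta\|_F^2+n\langle\Gamma_0,\Delta\rangle,\qquad \sigma^2=2d+2n\|\Gamma_0\|_F^2 .$$

*If $y\to0$ and $d\to\infty$, then $(q-d)/\sigma\Rightarrow N(0,1)$.*

**Proof.** Let $Y_i=X_iX_i'-I$, where $X_i$ is the $i$th column of $X$. Then $\mathbb Eq=d$ and

$$q=\frac1n\sum_{i<j}\langle\Pi Y_i,\Pi Y_j\rangle+\sum_i\langle\Gamma_0,Y_i\rangle+\frac1{2n}\sum_i\|\Pi Y_i\|_F^2 .$$

The first two terms are uncorrelated, with variances $2d(1-1/n)$ and $2n\|\Gamma_0\|_F^2$. By the Poincaré inequality, the third has variance at most

$$\frac4n\,\mathbb E\big[\|\Pi Y_1\|_F^2\|X_1\|^2\big]\le Cyd.$$

Thus $\operatorname{Var}q\sim\sigma^2$.

Lemma 4.1 and Cauchy–Schwarz give $\mathbb E\|\Pi\Delta\|^4\le C$. By (4.4), the two factors in the numerator of (4.3) are at most $C\sigma$ and $C(1+\|\Gamma_0\|_F)$. So (4.3) is $O(d^{-1/2}+n^{-1/2})$. ∎

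### 4.2 Proof of Theorem 1

Take $L=L_0$, and write $Z=Q\Delta$, $\delta=\|Z\|_F$ and $q=n\delta^2/2$. Apply Proposition 4.1 with $M=-Z$ and $\Sigma_1=S-Z\in L$. By (4.1),

$$\Xi=Z-\Sigma_1^{-1}Z\Sigma_1^{-1}.$$

On a typical set $\mathcal S$, we have $\|\Xi\|\le Cy$ and $\|\Xi\|_F\le C\sqrt y\,\delta$. Since $\Sigma_1^{-1}-S^{-1}=\Sigma_1^{-1}ZS^{-1}$, the proposition yields

$$\|\hat\Sigma^{-1}-S^{-1}-Z\|_F\le C\sqrt y\,\delta. \tag{4.5}$$

The function $\ell_L$ is a minimum of affine functions of $S$. It is therefore concave, with gradient $\hat\Sigma^{-1}$ almost everywhere. It lies between $p+\log|S|$ and $\operatorname{tr}S$, so it is $Cp$-Lipschitz on $\{\|S-I\|\le1/4\}$.

Hence Lemma 4.4 applies to $T_n-q$, whose gradient is $n(\hat\Sigma^{-1}-S^{-1}-Z)$. By (4.5) and $\mathbb E\delta^2=2d/n$, there is a constant $b$ with

$$\mathbb E[(T_n-q-b)^2;\mathcal S]\le Cyd. \tag{4.6}$$

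Lemma 4.5 now gives the CLT with $b_n=d+b$.

It remains to estimate $b$. By the first assertion of Proposition 4.1 and Taylor expansion, on $\mathcal S$,

$$\frac{T_n}n=\operatorname{tr}\varphi(I-S^{-1/2}ZS^{-1/2})+O(y\delta^2)=\frac{\delta^2}2+\frac23\operatorname{tr}Z^3-\operatorname{tr}(\Delta Z^2)+O(y\delta^2).$$

The $Y_i$ are independent and centred. So the cubic terms have expectation bounded in absolute value by

$$Cn^{-2}\,\mathbb E\big[\|Y_1\|_F\|QY_1\|_F^2\big]\le Cpd/n^2.$$

Their contribution outside $\mathcal S$ is negligible. With (4.6), this gives $b=O(yd)+o(\sqrt d)$.

Thus $b_n\sim d$, and $b$ can be dropped if $y\sqrt d\to0$. This holds when $p^2d=o(n^2)$. It still holds after enlarging $p$ to $\lceil\sqrt n\rceil$, because the original dimensions satisfy $d\le p\sqrt d=o(n)$. ∎

### 4.3 Proof of Theorem 2

Delete the unrestricted coordinates and standardize (2.2) to $I$. Let $\mathcal A$ be the space of symmetric $2m\times2m$ matrices $\Sigma$ whose block $\Sigma_{11}$ has the form $\lambda I_m$. Define

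$$v(\Sigma)=2\lambda+w\Big(\frac{\operatorname{tr}\Sigma_{22}}m-\lambda\Big)=\langle V,\Sigma\rangle,\qquad V=\frac1m\operatorname{diag}\big((2-w)I_m,\ wI_m\big).$$

Then $L_0$ consists of the matrices $\operatorname{diag}(\Sigma,t_1I_s,t_2I_s)$ with $\Sigma\in\mathcal A$ and $t_1+t_2=v(\Sigma)$.

The next two lemmas also serve for Theorem 4. We choose small constants $\delta_0$ and $\rho_0$, then a small $x_0$, and assume

$$x\le x_0,\qquad s\to\infty,\qquad \rho:=sw^2/m\le\rho_0. \tag{4.7}$$

These conditions imply $m\ge\sqrt n$, $w=o(\sqrt n)$, $s/m\le sw/m\le\rho$ and $s\|V\|_F^2\le2\rho$. They also make $\{\|S-I\|\le\delta_0/2\}$ typical.

Let $S_*$ be the leading $2m\times2m$ block of $S$, and let $f=f_{S_*}$. Parametrize the positive definite elements of $\mathcal A$ by $\Sigma_{21}=\lambda\beta$ and $\Sigma_{22}=\Psi+\lambda\beta\beta'$. Then

$$f=m\Big(\frac{\tilde\lambda}\lambda+\log\lambda\Big)+\operatorname{tr}\Big(\Psi^{-1}\big[\tilde\Psi+(\beta-\tilde\beta)S_{11}(\beta-\tilde\beta)'\big]\Big)+\log|\Psi|, \tag{4.8}$$

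where $\tilde\lambda=\operatorname{tr}S_{11}/m$, $\tilde\beta=S_{21}S_{11}^{-1}$ and $\tilde\Psi=S_{22}-S_{21}S_{11}^{-1}S_{12}$. These values give the unique stationary point $\tilde\Sigma$ of $f$ on $\mathcal A$, which is its minimizer.

The variables $mn\tilde\lambda$ and $n\operatorname{tr}\tilde\Psi$ are chi-square with $mn$ and $m(n-m)$ degrees of freedom. Given $S_{11}$, the rows of $\tilde\beta$ are independent $N_m(0,(nS_{11})^{-1})$. Each diagonal entry of $(nS_{11})^{-1}$ has the law of $1/\chi^2_{n-m+1}$. Hence, up to errors $O_P(n^{-1/2})$,

$$\tilde\lambda=1,\qquad \frac{\operatorname{tr}\tilde\Psi}m=1-x,\qquad \frac{\|\tilde\beta\|_F^2}m=\frac x{1-x}.$$

It follows that

$$v(\tilde\Sigma)=2+\frac{wx^2}{1-x}+o_P(1)=8+o_P(1). \tag{4.9}$$

**LEMMA 4.6** *Assume (4.7) and $\|S_*-I\|<\delta_0$. Let $\Sigma$ be a stationary point of $f+\gamma v$ on $\mathcal A$, with $0\le\gamma\le s$ and $f(\Sigma)\le f(\tilde\Sigma)+3s$. Then*

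$$\|\Sigma-I\|\le c_0/2,\qquad \|\Sigma-\tilde\Sigma\|_F\le2s\|V\|_F,\qquad |v(\Sigma)-v(\tilde\Sigma)|\le4\rho .$$

**Proof.** Put $\nu=\gamma w/m\in[0,\rho]$. Stationarity in $\beta$ and $\Psi$ means

$$\beta S_{11}+\nu\lambda\Psi\beta=S_{21},\qquad \Psi+\nu\Psi^2=\tilde\Psi+(\beta-\tilde\beta)S_{11}(\beta-\tilde\beta)' .$$

The first equation gives $\beta=\int_0^\infty e^{-u\nu\lambda\Psi}S_{21}e^{-uS_{11}}\,du$, so $\|\beta\|\le2\delta_0$. The second then gives $\|\Psi-I\|\le C(\delta_0+\rho)$. By (4.8), $m\varphi(\lambda/\tilde\lambda)\le3s$, so $|\lambda-1|\le C(\delta_0+\sqrt\rho)$. This proves the first bound, which also applies to $\tilde\Sigma$.

The Hessian of $f$ is therefore at least $1/2$ between $\Sigma$ and $\tilde\Sigma$. Thus $\frac12\|\Sigma-\tilde\Sigma\|_F^2\le-\gamma\langle V,\Sigma-\tilde\Sigma\rangle$, and the other two bounds follow. ∎

Fix a smooth $h:\mathbb R\to[2,4]$ with $0\le h'\le1$, bounded $h''$, and $h(v)=1+\log v$ on $[6,10]$. Define

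$$G(\Sigma)=f(\Sigma)+s\,h(v(\Sigma)),\qquad g(S_*)=\min_{\Sigma\in\mathcal A,\ \Sigma>0}G(\Sigma).$$

For $\|S_*-I\|<\delta_0$, Lemma 4.6 applies to every minimizer of $G$. On $\{\|\Sigma-I\|\le c_0\}$, the Hessian of $G$ is at least $1/2-C\rho\ge1/4$. So the minimizer $\Sigma^*$ is unique. By the implicit function theorem, it is a smooth $C$-Lipschitz function of $S_*$. Consequently

$$\nabla g=(\Sigma^*)^{-1},\qquad \|\nabla g\|+\|\nabla^2g\|\le C. \tag{4.10}$$

Put $e_1=\operatorname{tr}S_{33}/s-1$ and $e_2=\operatorname{tr}S_{44}/s-1$. These are independent, each with the law of $\chi^2_{ns}/(ns)-1$.

**LEMMA 4.7** *Under (4.7), there are constants $\kappa_n\in[1/2,1]$ such that*

$$\ell_{L_0}(S)=g(S_*)+\frac s2(e_1+e_2)-\frac{\kappa_ns}2|e_1-e_2|+o_P\big(\sqrt{s/n}\big).$$

*At any minimizer, $1/t_1$ and $1/t_2$ equal $(1\pm\kappa_n)/2+o_P(1)$ in some order. If $\rho\to0$, then $\kappa_n\to1/\sqrt2$.*

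**Proof.** We have $\ell_{L_0}(S)=\min\Phi_e$, where $e=(e_1,e_2)$ and

$$\Phi_e(\Sigma,t)=f(\Sigma)+s\sum_{j=1}^2\Big(\frac{1+e_j}{t_j}+\log t_j\Big),\qquad t_1+t_2=v(\Sigma).$$

Work on the event where $\|S-I\|<\delta_0$ and $|v(\tilde\Sigma)-8|\le1/2$. Its probability tends to one.

*Step 1. Every minimizer of $\Phi_e$ or $\Phi_0$ has $v(\Sigma)\in[7,9]$.* We give the argument for $\Phi_e$. At a minimizer,

$$\gamma=s\Big(\frac1{t_j}-\frac{1+e_j}{t_j^2}\Big)$$

does not depend on $j$, and $\Sigma$ is stationary for $f+\gamma v$. Clearly $\gamma\le s$.

If $\gamma=0$, then $\Sigma=\tilde\Sigma$ and $v(\tilde\Sigma)=2+e_1+e_2$, which is impossible. Suppose $\gamma<0$, so that $t_j<1+e_j$ for both $j$. Move $\beta$, then $\Psi$, then $\lambda$ linearly to their fitted values. By (4.8), $f$ does not increase along this path. At some point on it, $v=2+e_1+e_2$. Taking $t_j=1+e_j$ there strictly lowers $\Phi_e$, a contradiction.

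Hence $\gamma>0$ and $t_j>1+e_j\ge1/2$. Comparison with $\Sigma=\tilde\Sigma$ and $t_1=t_2$ shows that $f(\Sigma)\le f(\tilde\Sigma)+3s$. Lemma 4.6 now applies and proves the claim.

*Step 2. The minimizers of $\Phi_0$.* For $v=t_1+t_2\in[7,9]$, the identity $1/t_1+1/t_2=v/(t_1t_2)$ gives

$$\Phi_0(\Sigma,t)=G(\Sigma)+s\,\varphi(t_1t_2/v). \tag{4.11}$$

Lemma 4.6 shows that $v^*=v(\Sigma^*)\in[7,9]$. Since $v^*>4$, the equations $t_1+t_2=t_1t_2=v^*$ have positive solutions. Therefore $\min\Phi_0=g(S_*)$. The minimum is attained at $\Sigma^*$ with

$$\{1/t_1^*,\,1/t_2^*\}=\Big\{\tfrac12\big(1\pm\sqrt{1-4/v^*}\big)\Big\},$$

in either order.

The function $v^*$ is $C$-Lipschitz in $S_*$. By Lemma 4.4, $v^*=v_n+o_P(1)$ for constants $v_n\in[7,9]$. Put $\kappa_n=\sqrt{1-4/v_n}$. If $\rho\to0$, then $v_n\to8$ by (4.9) and Lemma 4.6.

*Step 3. Perturbation.* Let $(\Sigma,t)$ minimize $\Phi_e$. Since $\Phi_e-\Phi_0=s\sum_je_j/t_j$, either ordering of $t^*$ gives

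$$s\sum_j\frac{e_j}{t_j}\le\min\Phi_e-g(S_*)\le s\sum_j\frac{e_j}{t_j^*}. \tag{4.12}$$

In particular, $\Phi_0(\Sigma,t)-g(S_*)\le Cs\|e\|$. By (4.11) and the strong convexity of $G$,

$$\varphi\big(t_1t_2/v(\Sigma)\big)\le C\|e\|,\qquad |v(\Sigma)-v^*|^2\le Cs\|V\|_F^2\|e\|\le C\|e\| .$$

As $\|e\|=O_P((ns)^{-1/2})$, this proves the assertion about $1/t_1$ and $1/t_2$. Substitute it in (4.12), using the better ordering on the right, to obtain the expansion. ∎

**Proof of Theorem 2.** Take $m=\lfloor x_1n\rfloor$, with a fixed $0<x_1\le x_0$ and $5x_1\le\liminf p/n$. Take $s=\lfloor\rho_0m/w^2\rfloor$. Then (4.7) holds, $2m+2s\le p$, and $s/n$ has a positive limit. By Lemma 4.7,

$$\frac{T_n}n=\eta-\kappa_n|\zeta|-2m-2s+o_P(1),$$

where

$$\eta=g(S_*)+\frac s2(e_1+e_2)-\log|S|,\qquad \zeta=\frac s2(e_1-e_2).$$

We show that $\eta$ and $\zeta$ are asymptotically normal and independent.

Fix $a\in\mathbb R$ and let $\psi=\eta+a\zeta$. By (4.10), $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ are bounded on $\{\|S-I\|<\delta_0\}$. Choose a smooth function $\chi$ such that $\chi-1$ has compact support, $|\chi-1|<\delta_0$, and $\chi(u)=u$ for $|u-1|\le\delta_0/2$. Then $\chi(S)=S$ with probability tending to one.

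Write $\chi(S)-I$ as a Fourier integral of $e^{iuS}$, and differentiate by Duhamel's formula. This gives

$$\|D\chi(S)[H]\|\le C\|H\|,\qquad \|D\chi(S)[H]\|_F\le C\|H\|_F,\qquad \|D^2\chi(S)[H,H]\|_1\le C\|H\|_F^2 .$$

As $D\chi(S)$ is self-adjoint, $\psi\circ\chi$ has gradient and Hessian of bounded operator norm everywhere.

By (4.4), as a function of $X$, it has gradient of size $O(1)$ and Hessian of size $O(1/n)$ in $L^4$. Its variance is therefore bounded. By (4.3), it has a normal limit after centring, possibly degenerate, along any subsequence on which the variance converges.

Interchanging $\xi_3$ and $\xi_4$ preserves $\eta\circ\chi$ and changes the sign of $\zeta\circ\chi$. So these two variables are uncorrelated. Also $\zeta\sqrt{n/s}\Rightarrow N(0,1)$. Pass to a subsequence on which $\operatorname{Var}(\eta\circ\chi)$, $\operatorname{Var}(\zeta\circ\chi)$ and $\kappa_n$ converge. The Cramér–Wold device gives the theorem, with $\kappa=\lim\kappa_n\sqrt{s/n}>0$. ∎

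### 4.4 Proof of Theorem 3

Put $\theta=y^2\sqrt p=p^{5/2}/n^2$, so that $\theta\to0$.

*Step 1. An approximate stationary point.* Let $L$ be either space, and put $A=P\Delta$ and $Z=Q\Delta$. Define

$$H_2=-AZ-ZA,\qquad H_3=-A(QH_2)-(QH_2)A-(PH_2)Z-Z(PH_2)-AZA .$$

The entries of $A$ are uncorrelated with those of $Z$, so $\mathbb EH_2=0$. A similar cancellation of the leading bias is known for variance components; see Datta and Lahiri (2000). We claim that

$$\|\mathbb EH_3\|_F\le C\theta. \tag{4.13}$$

We have $\mathbb E\Delta^{\otimes3}=n^{-2}\mathbb EY_1^{\otimes3}$. On symmetric matrices, $\mathbb EY_1^{\otimes3}$ is the trilinear form $8\operatorname{tr}(B_1B_2B_3)$, whose Euclidean tensor norm is at most $8p^{3/2}$.

The matrix $H_3$ is the image of $\Delta^{\otimes3}$ under a sum of boundedly many linear maps. Each is composed of orthogonal projections, permutations of tensor factors and two matrix multiplications. Multiplication $B_1\otimes B_2\mapsto B_1B_2$ has operator norm $\sqrt p$, because its product with its adjoint is $p$ times the identity. Hence $\|\mathbb EH_3\|_F\le Cp\cdot p^{3/2}/n^2$, which is (4.13).

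On a typical set, $\|A\|,\|Z\|\le C\sqrt y$. So $PH_2$ and $QH_2$ are $\sqrt y$-regular, and Lemma 4.1 bounds their operator norms by $Cy$. In turn, both projections of $H_3-\mathbb EH_3$ are $y$-regular, with operator norms at most $Cy^{3/2}$. Set

$$H=H_2+H_3-\mathbb EH_3,\qquad A_1=A+PH,\qquad \Sigma_1=I+A_1,\qquad M=-Z-QH .$$

Then $\Sigma_1\in L$, and $M$ is $1$-regular with values in $L^\perp$. Moreover,

$$\Sigma_1M\Sigma_1-(\Sigma_1-S)=A_1M+MA_1+A_1MA_1-H .$$

On expansion, the right side is $\mathbb EH_3$ plus a matrix of operator norm $O(y^2)$. By (4.1) and (4.13), $\|\nabla f_S(\Sigma_1)-M\|_F\le C\theta$. Proposition 4.1 gives, on a typical set $\mathcal S$,

$$\|\hat\Sigma_i-I\|\le\varepsilon:=C(\sqrt y+\theta),\qquad i=0,1 .$$

This proves (i).

*Step 2. The gradient of the statistic.* By Step 1 and strong convexity, $\hat\Sigma_i$ is unique and $C$-Lipschitz on $\mathcal S$. The gradient of $T_n/n$ is $\Gamma=\hat\Sigma_0^{-1}-\hat\Sigma_1^{-1}$.

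Let $P_i$ be the projection onto $L_i$, and put $\Pi=P_1-P_0$. Define the operators $\mathcal H_i=\nabla^2f_S(\hat\Sigma_i)$ and $\mathcal K_i[B]=\hat\Sigma_i^{-1}B\hat\Sigma_i^{-1}$. Let $\mathcal R_i(\mathcal H)$ be the inverse of $P_i\mathcal HP_i$ on $L_i$, extended by zero on $L_i^\perp$. Implicit differentiation of $P_i\nabla f_S(\hat\Sigma_i)=0$ gives

$$D\Gamma=\mathcal K_1\mathcal R_1(\mathcal H_1)\mathcal K_1-\mathcal K_0\mathcal R_0(\mathcal H_0)\mathcal K_0 .$$

The map $B\mapsto B_1BB_2$ has Hilbert–Schmidt norm at most $\|B_1\|_F\|B_2\|_F$. Hence

$$\|\mathcal K_1-\mathcal K_0\|_{HS}+\|\mathcal H_1-\mathcal H_0\|_{HS}\le C\sqrt p\,\|\Gamma\|_F .$$

By the resolvent identity, $D\Gamma$ is within $C\sqrt p\,\|\Gamma\|_F$ in Hilbert–Schmidt norm of

$$\mathcal K_1\big[\mathcal R_1(\mathcal H_1)-\mathcal R_0(\mathcal H_1)\big]\mathcal K_1 .$$

This operator has rank $d$, since $\mathcal H^{1/2}\mathcal R_i(\mathcal H)\mathcal H^{1/2}$ is the orthogonal projection onto $\mathcal H^{1/2}L_i$. It is also within $C\varepsilon$ of $\Pi$ in operator norm. Therefore

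$$\|D\Gamma-\Pi\|_{HS}^2\le C\varepsilon^2d+Cp\|\Gamma\|_F^2 .$$

*Step 3. Two applications of Lemma 4.4.* First apply the lemma to $\Gamma-\Pi\Delta$. There is a nonrandom $\Gamma_0$ such that

$$\alpha:=\mathbb E\big[\|\Gamma-\Pi\Delta-\Gamma_0\|_F^2;\mathcal S\big]\le C\varepsilon^2d/n+Cy\,\mathbb E\big[\|\Gamma\|_F^2;\mathcal S\big].$$

In particular, $\|\Gamma_0\|_F\le C\sqrt p$. Let $q$ and $\sigma$ be as in Lemma 4.5. We have $\mathbb E[\|\Gamma\|_F^2;\mathcal S]\le2\alpha+2\sigma^2/n$. Since $y\to0$, it follows that $\alpha\le C\varepsilon^2\sigma^2/n$.

Next apply the lemma to $T_n-q$, whose gradient is $n(\Gamma-\Pi\Delta-\Gamma_0)$. For some constant $b$,

$$\mathbb E[(T_n-q-b)^2;\mathcal S]\le9n\alpha+n^{-5}=o(\sigma^2).$$

Lemma 4.5 proves (ii). ∎

### 4.5 Proof of Theorem 4

Choose $m\le p/4$ with $m/n\to0$ and $m^5/n^4\to\infty$. Then $w^2/m\le36n^4/m^5\to0$. Choose $s\to\infty$ so slowly that $\rho\to0$ and $s^3/n\to0$. Thus (4.7) holds, and we use the notation of Section 4.3.

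Let $S_\circ$ be the $2s\times2s$ sample covariance matrix of $(\xi_3,\xi_4)$. Then

$$\ell_{L_1}(S)=f(\tilde\Sigma)+\log|S_\circ|+2s .$$

Since $\|S_\circ-I\|_F^2=O_P(s^2/n)=o_P(\sqrt{s/n})$,

$$\log|S_\circ|=s(e_1+e_2)+o_P\big(\sqrt{s/n}\big).$$

The gradient of $g(S_*)-f(\tilde\Sigma)$ with respect to $S_*$ is $(\Sigma^*)^{-1}-\tilde\Sigma^{-1}$. By Lemma 4.6, its Frobenius norm is at most $C\sqrt{s\rho}$. By Lemma 4.4, $g(S_*)-f(\tilde\Sigma)$ is therefore a constant plus $o_P(\sqrt{s/n})$.

Lemma 4.7 now gives, for suitable $b_n$,

$$\frac{T_n-b_n}{\sqrt{ns}}=-\frac{\sqrt{ns}}2(e_1+e_2)-\kappa_n\frac{\sqrt{ns}}2|e_1-e_2|+o_P(1)\ \Rightarrow\ N_1-\frac{|N_2|}{\sqrt2}.$$

The same lemma shows that $\max(t_1,t_2)$ tends in probability to $2/(1-1/\sqrt2)=4+2\sqrt2$. ∎

## References

[1] Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* 1, 135–141.

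[2] Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* 12, 171–178.

[3] Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2342–2359.

[4] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

[5] Datta, G. S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. *Statist. Sinica* 10, 613–627.

[6] Dette, H. and Dörnemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. *J. Multivariate Anal.* 178, 104605.

[7] Han, Q., Jiang, T. and Shen, Y. (2023). Contiguity under high-dimensional Gaussianity with applications to covariance testing. *Ann. Appl. Probab.* 33. arXiv:2101.11086.

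[8] He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

[9] Jiang, T. and Qi, Y. (2015). Likelihood ratio tests for high-dimensional normal distributions. *Scand. J. Statist.* 42, 988–1009.

[10] Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.* 41, 2029–2074.

[11] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

[12] Qi, Y., Wang, F. and Zhang, L. (2019). Limiting distributions of likelihood ratio test for independence of components for high-dimensional normal vectors. *Ann. Inst. Statist. Math.* 71, 911–946.

[13] Zheng, S., Chen, Z., Cui, H. and Li, R. (2019). Hypothesis testing on linear structures of high-dimensional covariance matrix. *Ann. Statist.* 47, 3300–3334.

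[14] Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. Ser. B* 79, 1269–1292.
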